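# Multigrid Needs Ellipticity: The Sharp Channel Count of Convolutional V-Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we determine which Green's functions a multigrid V-cycle can parameterize, and how many channels it needs. Let $A$ be any constant-coefficient system of difference equations on $\mathbb Z^d$, $d\ge2$. Let $\delta(\xi)$ be the distance from the frequency $\xi$ to the complex zeros of the symbol of $\det A$, and put $\mathcal N(A)=\sup_{y>0}y^{-d}|\{\delta\le y\}|$. We prove that the least number of channels with which a convolutional V-cycle attains the convergence factor $1/2$, uniformly in the number of levels, is comparable to $\mathcal N(A)$. The constants depend only on the dimension and the size of the stencil. Consequently, a mesh-independent V-cycle with standard coarsening, local smoothers and boundedly many channels exists if and only if $\det A$ is elliptic at each of its zeros. The lower bound concerns the spectral radius and allows arbitrary weights, with no assumption of symmetry, stability or Galerkin structure. The upper bound is an explicit construction.

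## 1 Introduction

Solving discretized partial differential equations (PDEs) is a basic task of scientific computing, and for elliptic problems multigrid does it at optimal cost. Anisotropy, convection and oscillation are known to damage the standard V-cycle. Such failures are usually established for a particular smoother or transfer operator, so a better choice of components might remove them.

Learned multigrid makes this possibility concrete. The neural operator MgNO (He, Liu and Xu, 2024) parameterizes its linear layers by multi-channel V-cycles in which every kernel is free. It is motivated by the classical fact that one channel approximates the Poisson Green's function uniformly in the mesh. This leaves two questions. Which other Green's functions become accessible with more channels, and how many channels does a given equation require?

We answer both questions for all constant-coefficient systems.

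- **A sharp channel count.** The required width is, up to constant factors, a geometric quantity $\mathcal N(A)$ read from the complex zeros of $\det A$.
- **A converse to multigrid theory.** Bounded width is possible exactly when $\det A$ is elliptic at its zeros. For every other system, no design and no training can produce a mesh-independent V-cycle of bounded width.
- **One construction for all admissible systems.** It assumes neither symmetry nor definiteness, and it allows zeros of the symbol at any frequency.

## 2 Background and related work

**Neural operators and learned solvers.** Greenfeld et al. (2019) learn prolongations. Xie, Lv and Zhang (2023) and Jia et al. (2026) train multi-channel multigrid solvers. Heiß, Gühring and Eigel (2023) obtain expression rates by emulating a classical V-cycle with convolutional networks. These works do not determine what the parameterization itself can achieve.

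**Multigrid.** The principle that the determinant governs multigrid for systems goes back to Brandt and Dinar (1979). Their $h$-ellipticity characterizes the existence of pointwise smoothers; see Trottenberg, Oosterlee and Schüller (2001). Sufficient conditions for convergence in terms of the symbol are given by Aricò and Donatelli (2007), Charina et al. (2016) and Bolten et al. (2021). Huckle and Staudacher (2002) treat symbols with several zeros. Known lower bounds concern coarse spaces for a given smoother (Xu and Zikatanov, 2017) or the separability of the Helmholtz kernel (Engquist and Zhao, 2018). We know of no earlier necessary and sufficient condition for the existence of a uniformly convergent V-cycle.

**Tools.** Our construction combines the additive method of Bramble, Pasciak and Xu (1990), the modulated coarse grids of Brandt and Livshits (1997), and the aliasing estimate for frames in Daubechies (1992). The distance to the complex zeros comes from the theory of hypoellipticity (Hörmander, 1983). The lower bound uses subharmonicity in the manner of Herman (1983). Its form recalls the wire counting for pyramid computers of Miller and Stout (1987).

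## 3 General V-cycles and the channel law

### 3.1 V-cycles with arbitrary weights

A *kernel of radius* $r\ge1$ is a family of complex matrices $(K_b)_{|b|_\infty\le r}$, with symbol $K(z)=\sum_bK_bz^b$. On vector-valued functions on $\mathbb Z^d$ it defines a convolution $v\mapsto\sum_bK_bv(x+b)$ and a restriction $v\mapsto\sum_bK_bv(2x+b)$. A prolongation is the adjoint of a restriction.

Let $A$ be an $s\times s$ convolution of radius $k$, and let $p(z)=\det A(z)$. We assume $d\ge2$ and $p\not\equiv0$, and abbreviate $p(e^{i\xi})$ to $p(\xi)$.

A *$J$-level cycle of radius $r$* is an operator $W=W_0$ given by
$$
W_J=A_c^{-1},\qquad W_\ell=S_\ell+P_{\ell+1}W_{\ell+1}R_{\ell+1}\quad(0\le\ell<J).\tag{1}
$$
Here $S_\ell$ and $A_c$ are convolutions, $R_\ell$ are restrictions and $P_\ell$ are prolongations, all of radius $r$. The only condition on the weights is $\det A_c(z)\not\equiv0$. Level $\ell$ has $n_\ell\ge0$ channels, with $n_0=s$. The *width* is $\max_\ell n_\ell$.

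This form includes multiplicative cycles. A pre-smoother $S$, a post-smoother $S'$ and any level operator $A_\ell$ give
$$
W_\ell=(S+S'-S'A_\ell S)+(I-S'A_\ell)P\,W_{\ell+1}\,R(I-A_\ell S).
$$
A cycle that only smooths on its last level is included by appending an empty level. Thus (1) contains the linear layer of MgNO. Conversely, a cycle of radius one is such a layer with $A_\ell=0$, one smoothing step, $3^d$-point kernels and a direct coarsest solve.

Put $m=2^J$. For $\theta\in\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, the *fiber* over $\theta$ consists of the functions with $v(x+me)=e^{i\theta\cdot e}v(x)$ for all $e\in\mathbb Z^d$. For almost every $\theta$, the error operator $I-WA$ acts on this fiber as a matrix $E(\theta)$. We use the convergence factor of local Fourier analysis,
$$
\rho(W)=\operatorname*{ess\,sup}_\theta\ \big(\text{spectral radius of }E(\theta)\big).
$$
It is the worst asymptotic factor over all periodic grids whose side is a multiple of $m$, with singular Fourier blocks omitted.

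### 3.2 The main theorem

Let $\tilde p(z)=(z_1\cdots z_d)^{sk+1}p(z)$. This is a polynomial of degree at most $D=d(2sk+1)$. Define
$$
\delta(\xi)=\operatorname{dist}\big(e^{i\xi},\{z\in\mathbb C^d:\tilde p(z)=0\}\big),\qquad
\mathcal N(A)=\sup_{y>0}\frac{|\{\xi\in\mathbb T^d:\delta(\xi)\le y\}|}{y^d}.
$$
All tori carry normalized measure. The function $\delta$ is $1$-Lipschitz and at most $1$, so $\mathcal N(A)\ge1$. Up to a constant, $\mathcal N(A)$ is the largest number, over all $y$, of frequency cells of side $y$ lying within distance $y$ of a complex zero.

We call $p$ *elliptic at its zeros* if, at each zero $\zeta\in\mathbb T^d$, the lowest-order homogeneous term in the Taylor expansion of $p(\zeta+\cdot)$ has no zero in $\mathbb R^d\setminus\{0\}$.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d,s,k$.

**Theorem 3.1.**

1. *Let $1/2\le\rho<1$. Suppose that for arbitrarily large $J$ there is a $J$-level cycle of radius $r$ and width at most $n$ with $\rho(W)\le\rho$. Then*
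$$
n\,r^d\ \ge\ c\,(\log 1/\rho)^{d-1}\,\mathcal N(A).
$$
2. *Let $\mathcal N(A)<\infty$ and $0<\rho\le1/2$. For every sufficiently large $J$ there is a $J$-level cycle of radius one and width at most $C(\log(2/\rho))^C\mathcal N(A)$ such that*
$$
\|p*(u-WAu)\|\le\rho\,\|p*u\|
$$
*on almost every fiber, where $p*$ is convolution with symbol $p$. In particular $\rho(W)\le\rho$. If $s=1$ and $p\ge0$, the energy norm may be used instead. If $A$ is real, the weights may be taken real.*
3. *$\mathcal N(A)<\infty$ if and only if $\det A$ is elliptic at its zeros.*

In particular, let $n^*(A)$ be the least width with which cycles of radius one attain the factor $1/2$ for arbitrarily large $J$. Then
$$
c\,\mathcal N(A)\le n^*(A)\le C\,\mathcal N(A).
$$

**Sketch of the proof.** Part 1 follows from Theorem 3.2 below. Part 2 follows from the architecture of Section 4. Part 3 is a local analysis of the zeros. Complete proofs are in Appendices A–C.

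### 3.3 A lower bound for every channel schedule

Fix all frequencies except the $i$-th, and count with multiplicity the roots $z_i$ of $p$ that satisfy $|\log|z_i||\le y$. Let $\nu_i(y)$ be the average of this count over the other frequencies. It is the density, per unit cross-section, of solutions of $Au=0$ whose decay length in direction $i$ is at least $1/y$.

**Theorem 3.2.** *Let $W$ be a $J$-level cycle of radius $r$ with $\rho(W)\le e^{-\tau}$, where $\tau>0$. Put $r'=3r+k$. For every $y>0$ and every $i$,*
$$
\nu_i(y)\le25\,r'\sum_{\ell\in I}n_\ell\,2^{-\ell(d-1)},\qquad I=\{J\}\cup\{0\le\ell<J:\ 2r'y\,2^\ell>\tau\}.\tag{2}
$$

The sum counts the channels per unit cross-section on the levels coarse enough to carry these solutions.

**Sketch of the proof.** Replace $e^{i\theta_i}$ by a complex variable $z$, and follow the zeros in $z$ of $\det(I-tE)$. For $|t|<e^\tau$ they cannot cross the unit circle. As $t\to0$, all but a few of the inner zeros approach the origin quickly, because the long-range part of $E$ has low rank. The maximum principle transfers this information to $t=1$, where the determinant contains the factor $\det A$.

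**Remark 3.3.** The proof uses only the rank and the range of each level. It therefore allows position-dependent weights of period $2^J$, and so covers red-black Gauss–Seidel. By Lemma 4.3, composing a bounded number of different cycles does not change the classification either.

## 4 Parameterization of the Green's function

**Motivation.** A frequency $\xi$ should be treated on the level with mesh size about $1/\delta(\xi)$. Until then, some channel must carry it. A channel is free of aliasing only at the frequency to which it is tuned, and a fixed tuning error on each level would accumulate. We therefore tune more precisely those frequencies that must travel further.

Throughout this section $\mathcal N=\mathcal N(A)<\infty$.

### 4.1 Channels as frequencies

Let $X_j=\{\delta\le2^{-j}\}$, and let $|\xi-\lambda|$ denote distance on $\mathbb T^d$.

**Lemma 4.1.** *For each $j\ge0$ there are a set $\Lambda_j\subset X_j$ with at most $C\mathcal N$ points and a map $\pi_j:X_j\to\Lambda_j$ such that*
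$$
\delta(\pi_j\xi)\le\delta(\xi),\qquad|\xi-\pi_j\xi|\le\big(2^{-j}\delta(\xi)\big)^{1/2}.
$$

For $\lambda\in\Lambda_\ell$, define its ancestors by $\lambda_\ell=\lambda$ and $\lambda_j=\pi_j\lambda_{j+1}$. Let $q$ be the least integer with $2q/3\ge D+2d+3$, and put
$$
h(\theta)=\prod_{i=1}^d\cos^{2q}(\theta_i/2),\qquad
H_{\ell,\lambda}(\xi)=\prod_{j=1}^{\ell}h\big(2^{j-1}(\xi-\lambda_j)\big).
$$
Let $\Lambda'_\ell$ be a maximal $2^{-\ell}$-separated subset of $\Lambda_\ell$. Finally, set
$$
M(\lambda,y)=\max_{|z-e^{i\lambda}|\le y}|\tilde p(z)|,\qquad\mu_{\ell,\lambda}=M(\lambda,2^{-\ell}).
$$

### 4.2 Architecture of the cycle

We first invert the scalar stencil $L$ with symbol $|p|^\kappa$. Here $\kappa=2$, and $\kappa=1$ is also allowed when $p\ge0$. Fix an oversampling parameter $\ell_0$.

1. **Channels.** Level $j\ge1$ has one channel for each $\lambda\in\Lambda_{j+\ell_0}$.
2. **Transfers.** Channel $\lambda$ of $R_1$ has symbol $H_{1+\ell_0,\lambda}$. For $j\ge2$, channel $\lambda$ of $R_j$ reads only its parent channel, with symbol $\theta\mapsto h(2^{\ell_0}\theta-2^{j+\ell_0-1}\lambda)$. Set $P_j=R_j^*$.
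3. **Smoothers.** For $j\ge1$, $S_j$ multiplies channel $\lambda\in\Lambda'_{j+\ell_0}$ by $2^{jd}\mu_{j+\ell_0,\lambda}^{-\kappa}$ and the other channels by zero. The symbol of $S_0$ is $\sum_{\ell\le\ell_0}\sum_{\lambda\in\Lambda'_\ell}\mu_{\ell,\lambda}^{-\kappa}H_{\ell,\lambda}^2$.

Write $\Phi_j=P_1\cdots P_j$, with $\Phi_0=I$. For $j\ge1$, channel $\lambda$ of $\Phi_j^*u$ is $u$ filtered by $H_{j+\ell_0,\lambda}$ and sampled on $2^j\mathbb Z^d$.

**Proposition 4.2.** *There are $\ell_0,c_0,C_0>0$, depending only on $d,s,k$, such that on $\ell^2(\mathbb Z^d)$*
$$
c_0I\le\sum_{j\ge0}T_j\le C_0I,\qquad T_j=L^{1/2}\Phi_jS_j\Phi_j^*L^{1/2}.
$$

Two exact identities then improve the accuracy and shrink the kernels.

**Lemma 4.3.** *Let $W,W'$ be $J$-level cycles of radius $r$ and widths $n,n'$.*

- *(a) If $G$ is a convolution of radius $r$, then $WGW'$ and $W+W'-WGW'$ are $J$-level cycles of radius $4r$ and width at most $n+n'$.*
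- *(b) If $2^{j-1}\ge r$, then $W$ is a $(J+j)$-level cycle of radius one and width $2^{jd}n$.*

## 5 Examples

Write $a_i=2-2\cos\xi_i$, $a=\sum_ia_i$ and $a'=a-a_1$, and let $\varepsilon,\gamma>0$ be small.

| Equation | Determinant, up to sign | Order of $n^*$ |
|---|---|---|
| Poisson, biharmonic, staggered Stokes | $a,\ a^2,\ a^d$ | $1$ |
| Centered Cauchy–Riemann, $d=2$ | $\sin^2\xi_1+\sin^2\xi_2$ | $1$ |
| Anisotropic diffusion | $a_1+\varepsilon a'$ | $\varepsilon^{-(d-1)/2}$ |
| Damped Helmholtz | $a-1-i\gamma$ | $\gamma^{-(d-1)}$ |
| Space-time heat equation | $1-e^{-i\xi_1}+a'$ | $\infty$ |
| Mixed order, $d=2$ | $a_1+a_2^2$ | $\infty$ |

The two middle rows follow from $\delta\asymp\min_{\alpha\ne0}|\tilde p/\partial^\alpha\tilde p|^{1/|\alpha|}$ (Hörmander, 1983, Lemma 11.1.4). This gives $\delta\asymp\sqrt p$ for anisotropic diffusion and $\delta\asymp|p|$ for Helmholtz. The other rows follow from the ellipticity criterion.

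**Smoothing is not the criterion.** The centered Cauchy–Riemann system has checkerboard null modes and is not $h$-elliptic, yet bounded width suffices. The mixed-order stencil is symmetric, nonnegative and $h$-elliptic, with a single zero, yet no bounded width suffices.

**Anisotropy.** In two dimensions, cycles of fixed radius and width $n$ cannot have a level-independent factor better than $1-O(n\sqrt\varepsilon)$.

**Channel schedules.** For Helmholtz, $\nu_1(C\gamma)\ge c$. By (2), a schedule $n_\ell=O(b^\ell)$ can converge uniformly as $\gamma\to0$ and $J\to\infty$ only if $b\ge2^{d-1}$. MgNO uses constant width for Darcy flow and doubles the channels per level for planar Helmholtz. Those experiments concern nonlinear coefficient maps, so the agreement is only suggestive.

## Conclusion

For constant-coefficient systems, the width a V-cycle needs is $\mathcal N(A)$ up to constants, and it is finite exactly when the determinant is elliptic at its zeros.

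Some questions remain. For stencils with a non-monomial determinant, (2) forces a width of order at least $(\log1/\rho)^{d-1}$ as $\rho\to0$, while our construction uses a larger power of the logarithm. We have not treated physical boundaries or optimized constants. Line smoothers, lexicographic sweeps, semicoarsening and W-cycles lie outside (1), and each would need its own classification.

## Appendix A. Geometry of the zeros and proof of Theorem 3.1(3)

**1. Growth of the symbol.** For all $\xi,\lambda$ and $y>0$,
$$
|p(\xi)|\le\min\Big(1,\frac{\delta(\xi)}y\Big)\Big(1+\frac{|\xi-\lambda|}y\Big)^DM(\lambda,y).\tag{3}
$$
Indeed, Jensen's formula on the complex line from $e^{i\xi}$ to a nearest zero gives $|p(\xi)|\le\min(1,\delta(\xi)/y)M(\xi,y)$. Next, $M(\xi,y)\le M(\lambda,y+|\xi-\lambda|)$. Enlarging a ball by a factor $t\ge1$ increases the maximum of a polynomial of degree $D$ by at most $t^D$.

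If $\delta(\xi)>0$, factoring $\tilde p$ on each complex line through $e^{i\xi}$ gives
$$
M(\lambda,y)\le\Big(1+\frac{y+|\xi-\lambda|}{\delta(\xi)}\Big)^D|p(\xi)|.\tag{4}
$$

**2. Zeros are visible in coordinate directions.** There is $y_0=y_0(d,s,k)>0$ such that
$$
|\{\delta\le y\}|\le Cy\sum_i\nu_i(Cy)\qquad(0<y\le y_0).\tag{5}
$$
Let $\delta(\xi)\le y\le1$. Let $Q(w)$ be the polynomial $\tilde p\big((e^{i\xi_j}(1+iyw_j))_j\big)$, scaled to have coefficient norm one. It has a zero in $|w|\le1$, so it is not constant. The frequency $\xi+yu$ corresponds to $w_j(u)=(e^{iyu_j}-1)/(iy)$, which we read as $u_j$ when $y=0$.

The normalized polynomials of degree at most $D$ with a zero in $|w|\le1$ form a compact set. For each of them and each $y\in[0,1]$, we have $\nabla Q(w(u))\ne0$ for almost every $u\in[-1,1]^d$. By compactness, $|\nabla Q(w(u))|\ge c$ on at least half of this cube. Also $|Q(w(u))|\le C$ on the cube.

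Hence, for some $c_1=c_1(d,s,k)>0$, the set
$$
\Omega_y=\Big\{\eta:\ \max_i|\partial_i\tilde p/\tilde p|(e^{i\eta})\ge c_1/y\Big\}
$$
fills at least half of $\xi+[-y,y]^d$. Fubini's theorem gives $|\{\delta\le y\}|\le2|\Omega_y|$.

If $|\partial_i\tilde p/\tilde p|\ge c_1/y$ at $e^{i\eta}$, then $\tilde p$, as a polynomial in $z_i$, has a root within $Dy/c_1$ of $e^{i\eta_i}$. For $y\le y_0=\min(1,c_1/(2D))$, this is a root of $p$ with $|\log|z_i||\le2Dy/c_1$. Each root accounts for an arc of values $\eta_i$ of length at most $Cy$. This proves (5).

**3. Few local minima.** There is a set $\Lambda_*$ of at most $C$ points that meets every connected component of every sublevel set $\{\delta\le y\}$.

The function $\delta$ is semialgebraic jointly in $e^{i\xi}$ and the coefficients of $\tilde p$. So its sets of local minimum points form a semialgebraic family. The members of such a family have a uniformly bounded number of components (Bochnak, Coste and Roy, 1998). A continuous function on the torus has only countably many local minimum values, so $\delta$ is constant on each of these components. Choose one point in each.

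A sublevel set has finitely many components, all compact. If $\Gamma$ is one of them, a minimizer of $\delta$ on $\Gamma$ is a local minimum point on the torus. The component of local minimum points through it lies in $\Gamma$. Hence $\Gamma$ meets $\Lambda_*$.

**4. Proof of Theorem 3.1(3).** Suppose $p$ is elliptic at its zeros. Then the set $Z$ of real zeros is finite. At each $\zeta\in Z$ the leading term dominates in a complex cone, so $p(\zeta+\eta)\ne0$ for small $\eta\ne0$ with $|\operatorname{Im}\eta|\le c_A|\operatorname{Re}\eta|$. With a constant $c_A>0$ depending on $A$, it follows that
$$
\delta(\xi)\ge c_A\min\big(1,\operatorname{dist}(\xi,Z)\big).\tag{6}
$$
Thus $\mathcal N(A)<\infty$.

Conversely, suppose that the leading term at $\zeta$, of degree $\mu$, vanishes at a real unit vector $v$. The functions $\varepsilon^{-\mu}p(\zeta+\varepsilon\,\cdot)$ converge to it locally uniformly on $\mathbb C^d$. Apply Hurwitz's theorem on a complex line through $v$ on which the leading term is not identically zero. This gives $\delta(\zeta+\varepsilon v)=o(\varepsilon)$.

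So $\delta\le y$ on a segment of length $\varepsilon$, for some $0<y=o(\varepsilon)$. The $y$-neighborhood of the segment lies in $\{\delta\le2y\}$ and has measure at least $c\varepsilon y^{d-1}$. Hence $\mathcal N(A)=\infty$. ∎

## Appendix B. Proof of Theorem 3.2 and Theorem 3.1(1)

Take $i=1$. Fix $\theta'=(\theta_2,\dots,\theta_d)$ outside a null set, so that:

- the spectral radius of $E(\theta)$ is at most $e^{-\tau}$ for almost every $\theta_1$;
- $\det A_c(\cdot,e^{i\theta'})\not\equiv0$;
- $p(\cdot,e^{i\xi'})\not\equiv0$ for each of the $m^{d-1}$ solutions of $m\xi'=\theta'$.

Replace $e^{i\theta_1}$ by $z\in\mathbb C\setminus\{0\}$ in the definition of the fiber. In this appendix $C'$ and $O(1)$ may depend on the cycle and on $\theta'$, but not on $t$ or $z$.

**1. Ranks and ranges.** Write $E=E_0-\Phi A_c^{-1}\Psi$, where $\Phi=P_1\cdots P_J$, $\Psi=R_J\cdots R_1A$ and $E_0=\sum_{\ell<J}Z_\ell$, with
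$$
Z_0=I-S_0A,\qquad Z_\ell=-P_1\cdots P_\ell S_\ell R_\ell\cdots R_1A.
$$
On a fiber, $Z_\ell$ has rank at most $N_\ell=n_\ell(m2^{-\ell})^d$. It couples points at distance at most $r'2^\ell$ in each coordinate.

Give the fiber the norm whose square is the sum of $|z|^{-2x_1/m}|v(x)|^2$ over one period. For $|z|\le1$,
$$
\|Z_\ell\|\le C'|z|^{-r'2^\ell/m},\qquad\|\Phi\|,\ \|\Psi\|,\ \|A_c\|\le C'|z|^{-r'}.
$$
Thus all but $\sum_{\ell<j<J}N_j$ of the singular values $\sigma_a$ of $E_0$ are at most $C'|z|^{-r'2^\ell/m}$. In an orthonormal basis, every minor of $I-tE_0$ is therefore bounded by
$$
\prod_a(1+|t|\sigma_a)\le C'\prod_{\ell<J}\max\big(1,|t|\,|z|^{-r'2^\ell/m}\big)^{N_\ell}.\tag{7}
$$

**2. The moving zeros.** Put $f(t,z)=\det(I-tE(z))$. The Schur complement formula gives
$$
\det A_c(z)\cdot f(t,z)=\det\begin{pmatrix}I-tE_0&-t\Phi\\ \Psi&A_c\end{pmatrix},\tag{8}
$$
which is a Laurent polynomial in $z$.

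The coefficients of $f$ in $t$ are rational in $z$. They are bounded almost everywhere on $|z|=1$, so they have no poles there. By continuity of roots, $f(t,z)\ne0$ whenever $|z|=1$ and $|t|<e^\tau$.

Let $\chi$ be the monic polynomial whose roots are the zeros of $\det A_c$ in $0<|z|<1$. Then $\deg\chi\le2rn_J$. For a large integer $b$, the function $F=z^b\chi f$ is holomorphic in $z$ near the closed unit disc. For every $|t|<e^\tau$ it has exactly $b+\deg\chi$ zeros in the disc, as it does at $t=0$. Order them so that $|z_1(t)|\ge|z_2(t)|\ge\cdots$, and put
$$
U_j(t)=\sum_{a\le j}\log|z_a(t)|\le0.
$$
By the argument principle, the polynomial $\prod_a(z-z_a(t))$ has holomorphic coefficients. The number $e^{U_j}$ is the spectral radius of the $j$-th exterior power of its companion matrix. The logarithm of the spectral radius of a holomorphic matrix function is subharmonic or identically $-\infty$ (Vesentini, 1968). So the same holds for $U_j$.

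**3. Behavior as $t\to0$.** Set
$$
\beta=2ym/\tau,\qquad\varepsilon=|t|^\beta,\qquad B=5r'\sum_{\ell\in I}n_\ell(m2^{-\ell})^{d-1}.
$$
On $|z|=\varepsilon$, the factors of (7) with $\ell\notin I$ equal one, because $\beta r'2^\ell/m\le1$. Each remaining factor is at most $\varepsilon^{-r'n_\ell(m2^{-\ell})^{d-1}}$.

Expand (8) along its last $n_J$ rows and columns. Each term is a minor of $I-tE_0$ times at most $2n_J$ entries of size at most $C'\varepsilon^{-r'}$. Also $|\det A_c|\ge\varepsilon^{rn_J}/C'$ on $|z|=\varepsilon$ for small $\varepsilon$.

Jensen's formula reads
$$
\sum_a\log^+\frac{|z_a|}\varepsilon=\operatorname*{mean}_{|z|=\varepsilon}\log|\chi f|-\operatorname*{mean}_{|z|=1}\log|\chi f|+\deg\chi\cdot\log\frac1\varepsilon .
$$
The mean over $|z|=1$ is $O(1)$, since $f\to1$ uniformly there. As $2r'+r+2r\le5r'$, the right side is at most $B\log(1/\varepsilon)+O(1)$. Hence
$$
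U_j(t)\le(j-B)\,\beta\log|t|+O(1)\qquad(t\to0).
$$

**4. The maximum principle.** Let $j$ be the number of zeros of $F(1,\cdot)$ in $e^{-ym}\le|z|<1$, and suppose $j>B$. The function
$$
U_j(t)-(j-B)\beta\log(e^{-\tau}|t|)
$$
is subharmonic on $0<|t|<e^\tau$. It is bounded above near $0$, and its upper limit on the outer circle is at most $0$. It is therefore nonpositive. At $t=1$ this gives
$$
-jym\le U_j(1)\le-(j-B)\beta\tau=-2ym(j-B).
$$
So in all cases $j\le2B$. Reflecting $x_1$ gives the same bound outside the unit circle. Thus $f(1,\cdot)$ has at most $4B$ zeros in the annulus $|\log|z||\le ym$.

**5. Counting the roots of $p$.** On the fiber, $f(1,z)=\det W\cdot\det A$. As in (8), $\det A_c\cdot\det W$ is a Laurent polynomial. So the determinant of $A$ on the fiber has at most $4B+2rn_J\le5B$ zeros in the annulus.

In the basis of exponentials $w^{x_1}e^{i\xi'\cdot x'}$, that determinant equals
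$$
\prod_{m\xi'=\theta'}\ \prod_{w^m=z}p(w,e^{i\xi'}).
$$
Its nonzero roots, with multiplicity, are the $m$-th powers of the nonzero roots of the functions $p(\cdot,e^{i\xi'})$. Averaging over $\theta'$ gives $m^{d-1}\nu_1(y)\le5B$, which is (2). ∎

**6. Proof of Theorem 3.1(1).** Put $\tau=\log(1/\rho)$. Sum the geometric series in (2) and let $J\to\infty$. This gives
$$
\nu_i(y)\le Cnr^d(y/\tau)^{d-1}.
$$
By (5), $y^{-d}|\{\delta\le y\}|\le Cnr^d\tau^{1-d}$ for $y\le y_0$. For $y>y_0$ the left side is at most $y_0^{-d}$, and the same bound holds because $\tau\le\log2$. ∎

## Appendix C. Proof of Theorem 3.1(2)

**1. Proof of Lemma 4.1.** Put $\varrho(\xi)=(2^{-j}\delta(\xi))^{1/2}$. Call $\xi\in X_j$ *covered* if it has been selected or lies at distance less than $\varrho(\xi)$ from a selected point. First select all real zeros of $p$. By (6), they cover a neighborhood of themselves. The uncovered set is then compact, and $\delta$ is bounded below on it by a positive number.

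Repeatedly select an uncovered point of least $\delta$. The process stops after finitely many steps. Let $\Lambda_j$ be the selected set, and let $\pi_j\xi$ be the point that first covered $\xi$. The two stated inequalities follow.

It remains to count. Each real zero is a component of $\{\delta\le0\}$, so there are at most $|\Lambda_*|$ of them. The other points are selected in order of nondecreasing $\varrho$, so their open balls $B(\lambda,\varrho(\lambda)/2)$ are disjoint. For such a point $\lambda$, let $\Gamma$ be its component in $\{\delta\le\delta(\lambda)\}$.

If $\Gamma\subset B(\lambda,\varrho(\lambda)/4)$, then the ball contains a point of $\Lambda_*$. This happens for at most $C$ points $\lambda$.

Otherwise, choose $\ell\ge j$ with $2^{-\ell-1}<\delta(\lambda)\le2^{-\ell}$. The connected set $\Gamma$ contains points at every distance up to $\varrho(\lambda)/4$ from $\lambda$. So it contains the centers of at least $\varrho(\lambda)/(2\delta(\lambda))$ disjoint balls of radius $\delta(\lambda)/4$. Since $\delta(\lambda)\le\varrho(\lambda)$, these lie in $B(\lambda,\varrho(\lambda)/2)\cap\{\delta\le2^{1-\ell}\}$. Their total measure is at least $c\,2^{(\ell-j)/2}2^{-\ell d}$.

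By the definition of $\mathcal N$, at most $C\mathcal N2^{-(\ell-j)/2}$ points of this second kind have a given $\ell$. Summing over $\ell\ge j$ finishes the count. ∎

**2. Estimates for the filters.** Let $\lambda\in\Lambda_\ell$. All its ancestors satisfy $\delta\le2^{-\ell}$, so
$$
|\lambda_j-\lambda|\le\sum_{i=j}^{\ell-1}2^{-(i+\ell)/2}\le4\cdot2^{-(j+\ell)/2}.\tag{9}
$$
If $|\xi-\lambda|\le2^{1-\ell}$, each cosine in the $j$-th factor of $H_{\ell,\lambda}$ has argument at most $\frac32\,2^{-(\ell-j)/2}<\pi/2$. Therefore
$$
H_{\ell,\lambda}(\xi)\ge\prod_{t\ge0}\cos^{2qd}\big(\tfrac32\,2^{-t/2}\big)\ge c.\tag{10}
$$

For an upper bound, let $\omega\le\pi$ be the largest coordinate distance between $\xi$ and $\lambda$, and put $X=2^\ell\omega/\pi$. Assume $X\ge1$. For $0\le\ell'\le\ell$,
$$
\prod_{j=1}^{\ell'}|\cos(2^{j-2}\omega)|=\frac{|\sin(2^{\ell'-1}\omega)|}{2^{\ell'}\sin(\omega/2)}\le\frac{2^{\ell-\ell'}}X.
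$$
By (9), replacing $\lambda$ by $\lambda_j$ changes the $j$-th factor by at most $2^{-(\ell-j)/2}$. It therefore changes the product by at most $4\cdot2^{-(\ell-\ell')/2}$.

Since $X\le2^\ell$, we can choose $\ell'$ with $2^{\ell-\ell'}\le X^{2/3}<2^{\ell-\ell'+1}$. The perturbed product is then at most $CX^{-1/3}$. All other factors of $H_{\ell,\lambda}$ are at most one. Writing $\langle\xi\rangle=1+2^\ell|\xi-\lambda|$, we obtain for all $\xi$
$$
H_{\ell,\lambda}(\xi)\le C\langle\xi\rangle^{-2q/3}.\tag{11}
$$

**3. Proof of Proposition 4.2.** Put $g_{\ell,\lambda}=(|p|/\mu_{\ell,\lambda})^{\kappa/2}H_{\ell,\lambda}$. By (3) and (11),
$$
g_{\ell,\lambda}(\xi)\le C\min\big(1,2^\ell\delta(\xi)\big)^{1/2}\langle\xi\rangle^{-2d-3}.\tag{12}
$$
Expand the indicator of each sampling lattice in characters. This gives
$$
\sum_j(T_ju,u)=\sum_{\ell\ge0}\sum_{\lambda\in\Lambda'_\ell}\sum_\alpha\int g_{\ell,\lambda}(\xi)\,g_{\ell,\lambda}(\xi+\alpha)\,\hat u(\xi)\,\overline{\hat u(\xi+\alpha)}\,d\xi .
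$$
Here $\alpha=0$ if $\ell\le\ell_0$. Otherwise $\alpha$ runs over $2\pi2^{\ell_0-\ell}\mathbb Z^d$ modulo $2\pi\mathbb Z^d$.

Since $\langle\xi\rangle\langle\xi+\alpha\rangle\ge1+2^\ell|\alpha|$, estimate (12) yields
$$
g_{\ell,\lambda}(\xi)\,g_{\ell,\lambda}(\xi+\alpha)\le C\min\big(1,2^\ell\delta(\xi)\big)^{1/2}\langle\xi\rangle^{-d-2}\,(1+2^\ell|\alpha|)^{-d-1}.
$$
As $\delta(\lambda)\le2^{-\ell}$ and $\delta$ is $1$-Lipschitz, we have $\langle\xi\rangle\ge2^\ell\delta(\xi)$. Together with the separation of $\Lambda'_\ell$, this gives
$$
\sum_{\ell,\lambda}\min\big(1,2^\ell\delta(\xi)\big)^{1/2}\langle\xi\rangle^{-d-2}\le C\sum_\ell\min\Big((2^\ell\delta(\xi))^{1/2},\frac1{2^\ell\delta(\xi)}\Big)\le C.
$$
So the terms with $\alpha=0$ contribute at most $C\|u\|^2$. By Schur's test, the other terms contribute at most $C2^{-\ell_0(d+1)}\|u\|^2$ in absolute value.

Now let $2^{-\ell-1}<\delta(\xi)\le2^{-\ell}$; almost every $\xi$ has such an $\ell$. By Lemma 4.1 and the maximality of $\Lambda'_\ell$, some $\lambda\in\Lambda'_\ell$ lies within $2^{1-\ell}$ of $\xi$. Then (4) gives $\mu_{\ell,\lambda}\le7^D|p(\xi)|$, and (10) gives $g_{\ell,\lambda}(\xi)\ge c$. So the terms with $\alpha=0$ contribute at least $c\|u\|^2$.

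None of these constants depends on $\ell_0$. Taking $\ell_0$ large proves the proposition. ∎

**4. The coarsest solve.** Fix $J\ge1$. Let $\Pi$ be the orthogonal projection onto the closure of the range of $L^{1/2}\Phi_J$. For $j\ge J$ we have $T_j=\Pi T_j\Pi\ge0$, so $\sum_{j\ge J}T_j\le C_0\Pi$. Hence
$$
c_0I\le T:=\sum_{j<J}T_j+C_0\Pi\le2C_0I.
$$
The operator $T$ commutes with translations by $2^J\mathbb Z^d$, so these inequalities hold on almost every fiber.

On level $J$, keep a maximal set of channels whose columns in $\Phi_J(\theta)$ are independent over the rational functions of $e^{i\theta}$. This preserves the column space for almost every $\theta$. Put $A_c=C_0^{-1}\Phi_J^*L\Phi_J$. It is a convolution of radius at most $C$ with determinant not identically zero. On almost every fiber,
$$
C_0\Pi=L^{1/2}\Phi_JA_c^{-1}\Phi_J^*L^{1/2}.
$$
Thus $T/(2C_0)=L^{1/2}VL^{1/2}$ for a $J$-level cycle $V$ of radius at most $C$ and width at most $C\mathcal N$. In the norm $\|L^{1/2}\cdot\|$, the operator $I-VL$ has norm at most $\rho_0=1-c_0/(2C_0)<1$.

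**5. Proof of Lemma 4.3(a).** Put $G_0=G$ and $G_{\ell+1}=R_{\ell+1}G_\ell P'_{\ell+1}$. By induction these are convolutions of radius at most $2r$. Define
$$
Y_\ell=\begin{pmatrix}W_\ell G_\ell W'_\ell&W_\ell\\ W'_\ell&0\end{pmatrix}.
$$
Substitute (1), and drop the index $\ell$ on $S,S',G$ and the index $\ell+1$ on the transfers. This gives
$$
Y_\ell=\begin{pmatrix}SGS'&S\\ S'&0\end{pmatrix}+\begin{pmatrix}P&SGP'\\0&P'\end{pmatrix}Y_{\ell+1}\begin{pmatrix}R'&0\\ RGS'&R\end{pmatrix},\qquad
Y_J=\begin{pmatrix}0&A'_c\\ A_c&-G_J\end{pmatrix}^{-1}.
$$
So $Y_0$ is a cycle of radius $4r$ and width at most $n+n'$. Its upper left block is $WGW'$. Multiplying it by the row $(I,-I)$ and the column $(-I,I)^{\mathsf T}$ gives $W+W'-WGW'$. These constant factors are absorbed into the kernels adjacent to level $0$. ∎

**6. Proof of Lemma 4.3(b).** Define the unitary blocking map
$$
(Uv)(x)_a=v(2^jx+a),\qquad a\in\{-2^{j-1},\dots,2^{j-1}-1\}^d.
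$$
It is a product of $j$ unitary restrictions of radius one. The first $j-1$ use the offsets $\{0,1\}^d$, and the last uses $\{-1,0\}^d$. Take these as the first $j$ levels, with zero smoothers and their adjoints as prolongations.

Below them place the cycle $W$ with every component conjugated by $U$. For $|b|_\infty\le r\le2^{j-1}$, both $a+b$ and $2a+b$ lie in $[-3\cdot2^{j-1},3\cdot2^{j-1})^d$. So every conjugated kernel has radius one. ∎

**7. Completion of the proof.** The Newton step $V\mapsto2V-VLV$ squares the error operator $I-VL$. Apply it $t$ times, where $t$ is least with $\rho_0^{2^t}\le\rho$. Then $2^t\le C\log(2/\rho)$. By Lemma 4.3(a), the result is a cycle $V$ of radius at most $C4^t$ and width at most $C2^t\mathcal N$.

With $\kappa=2$, set
$$
W=(V\otimes I_s)\circ(\bar p\operatorname{adj}A),
$$
where the second factor is the stencil with that symbol on the torus. It is absorbed into $S_0$ and $R_1$. Since $\bar p\,(\operatorname{adj}A)A=|p|^2I_s$,
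$$
I-WA=(I-VL)\otimes I_s .
$$
This operator contracts by $\rho$ in the norm $\|L^{1/2}u\|=\|p*u\|$. If $s=1$ and $p\ge0$, take $\kappa=1$ and $W=V$ to obtain the energy norm.

Lemma 4.3(b) now reduces the radius to one. It adds a number of levels independent of $J$, and the width becomes at most
$$
C\,2^{(2d+1)t}\mathcal N\le C\big(\log(2/\rho)\big)^{2d+1}\mathcal N.
$$

Finally, let $A$ be real. The cycle $\overline W$ with conjugated weights satisfies the same estimate, and so does $(W+\overline W)/2$. Splitting each channel into real and imaginary parts realizes this average as a real cycle of at most twice the width. ∎
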